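\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\argmin}{argmin}

\title{The optimized Anderson acceleration with finite history\\
converges to a wrong solution on an open set of linear problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

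\begin{document}
\maketitle

\begin{abstract}
Potra and Engler showed that on a nonsingular linear problem the Anderson
acceleration with infinite history finds the exact solution unless GMRES
stagnates, even if every mixing parameter is chosen to minimize the next
residual. We determine, to within one, how much history this optimized method
needs in order to solve almost every real problem of dimension $N$. A history
$m\ge N$ is enough. For $2\le m\le N-2$ we construct an open set of
nonsymmetric indefinite problems on which the method, run without safeguards in
exact arithmetic, reduces the residual at every step and yet converges to a
wrong solution. The final residual can be nearly as large as the initial one.
If $2\le m\le N-3$, the open set can be chosen to contain a matrix with any
spectrum that a real nonsingular matrix can have, so that the failure occurs
even when the plain fixed point iteration converges with an arbitrarily small
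asymptotic factor. The case $m=N-1$ is left open.
\end{abstract}

\section{Introduction}\label{s:intro}
The Anderson acceleration \cite{And65} builds each new iterate from the last
$m+1$ iterates, by a least squares step followed by a mixing step. For linear
problems and $m=\infty$ its relation to GMRES was established by Walker and Ni
\cite{WN11}. Potra and Engler \cite{PE13} proved that, for any nonzero mixing
parameters, the method reaches the exact solution if GMRES does not stagnate,
and fails otherwise. They also introduced an optimized method, whose mixing
parameter minimizes the next residual, and found the same alternative for it.
With infinite history, failure is therefore confined to a set of problems of
measure zero.

The optimized method has since been used with finite history by Chen and Vuik
\cite{CV22} and by Lepage-Saucier \cite{LS24}. Chen and Vuik observed in
experiments that the optimized parameter sometimes comes close to zero and slows
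the iteration, and both papers add safeguards. Much of the theory for finite
history concerns a constant mixing parameter. In that setting convergence is
known for linear contractions \cite{TK15}, with improved rates in
\cite{GLZ23,LZ26}, and there are nonlinear maps for which the method cycles or
diverges \cite{MJ20,QLD26}. The closest linear examples known to us are for
restarted GMRES. Embree \cite{Emb03} studied regions of initial residuals that
lead to stagnation in small examples, and Vecharynski and Langou \cite{VL09}
constructed individual problems with prescribed spectrum on which a cycle
stagnates exactly. For $m=1$ the optimized Anderson acceleration is GMRES(1).
For $m\ge2$ it is not a restarted method, and we know of no earlier proof that
it can fail on a set of positive measure.

In the present paper we show that the result of \cite{PE13} on the optimized
method cannot be extended to any history $2\le m\le N-2$, where $N$ is the
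dimension, not even for almost all problems. Our main result,
Theorem~\ref{t:main}, gives an open set of nonsymmetric indefinite problems on
which the unsafeguarded method converges to a wrong solution. No mixing
parameter vanishes, no least squares problem loses rank, and for almost all of
these problems GMRES does not stagnate. For $2\le m\le N-3$ the spectrum of one
matrix of the set can be prescribed. The difficulty is that the stored iterates
collapse to a point, where the iteration is singular, while their differences
keep turning. We show that in a suitable limit these differences repeat with
period $m+3$ and form a Napier cycle, a configuration known from hyperbolic
geometry \cite{ImH90}. All such cycles are neutrally stable in the limit.
Stability is decided by the first correction term, for which we find a Lyapunov
function valid for every $m$. We then construct problems for which the
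iteration, started from a single point in the usual way, enters the stable
regime.

\section{GMRES and optimized Anderson mixing}\label{s:method}
Let $A$ be a real nonsingular $N\times N$ matrix, and let $x^*$ be the solution
of
\begin{equation}\label{lin}
Ax+b=0 .
\end{equation}
By a \emph{problem} we mean a triple $(A,b,x_0)$, where $x_0$ is the starting
point. We write $\ip uv=u^Tv$, all norms are Euclidean, $\aff$ denotes the
affine hull, and arithmetic is exact. For $m=\infty$ the following algorithm is
the one in \cite[Section 5]{PE13}.

\bigskip
\noindent{\it Optimized Anderson acceleration with history $m$.}
For $n=0,1,\ldots$, set $m_n=\min\{m,n\}$ and
\begin{eqnarray*}
&&\bar x_{n+1}=\argmin\{\|Ax+b\|\;:\;x\in\aff\{x_{n-m_n},\ldots,x_n\}\},
\qquad y_n=A\bar x_{n+1}+b,\\
&&\beta_n^*=-\ip{y_n}{Ay_n}/\|Ay_n\|^2\quad(\beta_n^*=0\mbox{ if }y_n=0),\\
&&x_{n+1}=\bar x_{n+1}+\beta_n^*y_n .
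\end{eqnarray*}

\medskip
The residuals $r_n=Ax_n+b$ depend only on $A$ and $r_0$. Indeed, $y_n$ is the
point of smallest norm in $\aff\{r_{n-m_n},\ldots,r_n\}$, and
\begin{equation}\label{res}
r_{n+1}=y_n+s_n,\qquad s_n=s(y_n),\qquad s(u)=-\frac{\ip u{Au}}{\|Au\|^2}\,Au .
\end{equation}
This recursion makes sense for singular $A$ as well, as long as $Ay_n\ne0$. It
does not change if $A$ is multiplied by a nonzero number. The vector $s_n$ is
the multiple of $Ay_n$ for which $r_{n+1}\perp Ay_n$, so that
\begin{equation}\label{desc}
\|r_{n+1}\|^2=\|y_n\|^2-\|s_n\|^2\le\|r_n\|^2-\|s_n\|^2 .
\end{equation}
For $n\ge m$ let $\cV_n=\Span\{r_{j+1}-r_j\;:\;n-m\le j<n\}$. Then
\begin{equation}\label{normal}
y_n\perp\cV_n,\qquad y_n-r_n\in\cV_n .
\end{equation}
Since $y_{n+1}\perp r_{n+1}-r_n$ and
$\ip{y_n}{r_{n+1}-r_n}=\ip{y_n}{s_n}=-\|s_n\|^2$, we also have
\begin{equation}\label{key}
\ip{y_{n+1}-y_n}{r_{n+1}-r_n}=\|s_n\|^2 .
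\end{equation}

The GMRES residual $r_n^G$ is the point of smallest norm in $r_0+A\cK_n$, where
$\cK_n=\Span\{r_0,\ldots,A^{n-1}r_0\}$. The next statement is a consequence of
the results of \cite{PE13}. We include its short proof.

\begin{proposition}\label{p:full}
For all problems outside a proper algebraic subset we have
\begin{equation}\label{gm}
\|r_0\|>\|r_1^G\|>\cdots>\|r_N^G\|=0,
\end{equation}
and the optimized Anderson acceleration with any history $m\ge N$ gives
$x_{N+1}=x^*$.
\end{proposition}
\begin{proof}
We may assume that $\cK_N=\R^N$. For $n<N$ the number $\ip{r_n^G}{Ar_n^G}$ is
then a rational function of the data, and it is nonzero when $A$ is positive
definite. Exclude the zeros of these functions. Then
$\|r^G_{n+1}\|\le\|r_n^G+s(r_n^G)\|<\|r_n^G\|$. Moreover,
$s(r_n^G)\in A\cK_{n+1}\setminus A\cK_n$, because $r_n^G\perp A\cK_n$. By
induction, $\aff\{r_0,\ldots,r_n\}=r_0+A\cK_n$ and $y_n=r_n^G$ for $n\le N$.
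Hence $y_N=0$.
\end{proof}

\section{Napier cycles}\label{s:cycles}
From now on $m\ge2$ and $N\ge m+2$ are fixed, and $P=m+3$. In this section we
study a recurrence which, as will be shown in Section~\ref{s:local}, governs
the directions of the differences $r_{n+1}-r_n$.

Given vectors $\sigma_j\in\R^N$ such that $\sigma_{n-m},\ldots,\sigma_{n-1}$
are linearly independent, we denote by $S_n$ the span of these $m$ vectors, and
we define $\ell_n\in S_n$ and $\mu_n\in\R$ by
\begin{equation}\label{ell}
\ip{\ell_n}{\sigma_j}=1\quad(n-m\le j<n),\qquad
\mu_n=1-\ip{\ell_n}{\sigma_n}.
\end{equation}
The recurrence is
\begin{equation}\label{rec}
\sigma_{n+1}\approx F_n,\qquad
F_n=\ell_n+\eps\ip{\ell_n}{\ell_{n+1}}(\ell_n-\ell_{n+1}),
\end{equation}
where $\eps>0$ is small. Note that $F_n$ depends only on $\eps$ and
$\sigma_{n-m},\ldots,\sigma_n$. For a $P$-periodic sequence $\sigma=(\sigma_i)$
in $\R^N$ we put
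\[
h_i=1-\ip{\sigma_i}{\sigma_{i+1}},\qquad \rho_i=\|\sigma_i\|^2-1 .
\]

\begin{definition}\label{d:cycle}
A $P$-periodic sequence $\sigma$ is a \emph{cycle} if its terms span a space of
dimension at most $m$, all $h_i$ are positive, and
\[
\ip{\sigma_i}{\sigma_j}=1\quad\mbox{whenever}\quad j-i\not\equiv0,\pm1\pmod P .
\]
A cycle is \emph{regular} if $h_i$ and $\rho_i$ do not depend on $i$.
\end{definition}

With respect to the Lorentz product $\ip uv-\alpha\beta$ of $(u,\alpha)$ and
$(v,\beta)$, the vectors $(\sigma_i,1)$ of a cycle have a negative product if
they are neighbors, and distinct ones are orthogonal otherwise. Thus they form
a Napier cycle in the sense of Im Hof \cite{ImH90}. We prove directly the facts
that we need.

\begin{proposition}\label{p:cycle}
Cycles have the following properties:
\begin{enumerate}
\item[a)] any $m$ consecutive terms are linearly independent, and
$\ell_i=\sigma_{i+1}$, $\mu_i=h_i$;
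\item[b)] $h_i>1$ and $\|\sigma_i\|^2\le h_{i-1}h_i$;
\item[c)] regular cycles exist, and in all of them
$h_i=h^*=P/(4\sin^2(\pi/P))$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $G$ be the $P\times P$ Gram matrix of one period, and let $T$ be obtained
by subtracting $1$ from each entry of $G$. If $Gk=0$, then every entry of $Tk$
equals $-\sum_jk_j$, that is,
\begin{equation}\label{ker}
h_{i-1}k_{i-1}-\rho_ik_i+h_ik_{i+1}=\sum_jk_j\quad\mbox{for all $i$ modulo }P .
\end{equation}
Hence $k=0$ if $\sum_jk_j=0$ and $k$ has two consecutive zero entries. If $k$
has three consecutive zero entries, then (\ref{ker}) gives $\sum_jk_j=0$, so
that again $k=0$. This proves the independence in a). It follows that $S_i$
contains the whole cycle, and the rest of a) follows from the definitions.

To prove b), take a nontrivial relation $\sum_{j=1}^{m+1}k_j\sigma_j=0$, and
put $k_0=k_{m+2}=0$. By the above we may assume that $\sum_jk_j=1$. Then
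(\ref{ker}) gives $k_1=1/h_0>0$ and $k_{m+1}=1/h_{m+1}>0$. Suppose that
$k_j\le0$ for some $1<j<m+1$. Let $u$ and $v$ be the restrictions of $k$ to the
maximal runs of positive entries that contain the indices $1$ and $m+1$,
respectively, extended by zero. These runs are disjoint and not adjacent, so
that $u^TTv=0$. The entries of $k$ next to a run are nonpositive, and therefore
\[
u^TTu=u^TTk-u^TT(k-u)\le-\sum_ju_j<0 .
\]
Likewise $v^TTv<0$. Thus $T$ is negative definite on $\Span\{u,v\}$. This plane
contains a vector $w\ne0$ with $\sum_jw_j=0$, for which $w^TTw=w^TGw\ge0$, a
contradiction. Hence $0<k_j<1$ for $j=1,\ldots,m+1$. Taking the inner product of
the relation with $\sigma_1$ we get
\[
\|\sigma_1\|^2/h_0+k_3+\cdots+k_{m+1}=k_2(h_1-1).
\]
This gives b) for $i=1$, and a shift of the indices gives it for all $i$.

Finally, if $h_i=h>0$ and $\rho_i=\rho$, then $G$ is a circulant with
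eigenvalues $P+\rho-2h$ and $\rho-2h\cos(2\pi j/P)$, $j=1,\ldots,P-1$. It is
positive semidefinite of rank at most $P-3$ if and only if
$P+\rho-2h=0=\rho-2h\cos(2\pi/P)$. This proves c).
\end{proof}

For $P$-periodic sequences with positive $h_i$ we define
\begin{eqnarray}
&&\Phi(\sigma)=\sum_{i=1}^P\log h_i,\qquad
Q_i=\frac{h_{i-1}}{h_{i-2}}\,(h_{i-2}-1),\nonumber\\
&&Z_i(\sigma)=(h_i-1)(\sigma_{i+1}-\sigma_i)+Q_i(\sigma_i-\sigma_{i-1}).
\label{field}
\end{eqnarray}
By a), every cycle satisfies (\ref{rec}) exactly when $\eps=0$. We shall see
that for $\eps>0$ the cycle drifts slowly along the vector field $Z=(Z_i)$.

\begin{proposition}\label{p:lyap}
Let $\sigma(\tau)$ be a curve of cycles which satisfies $\sigma'=Z(\sigma)$ on
an interval of positive length. Then
\begin{equation}\label{lyap}
\frac{d}{d\tau}\Phi(\sigma)=2\Big(P-\sum_{i=1}^P\frac{h_{i+1}}{h_i}\Big)\le0 .
\end{equation}
If $\Phi$ is constant along the curve, then its cycles are regular.
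\end{proposition}
\begin{proof}
From $h_i'=-\ip{Z_i}{\sigma_{i+1}}-\ip{\sigma_i}{Z_{i+1}}$ and
Definition~\ref{d:cycle} we obtain
\begin{equation}\label{hprime}
h_i'=-(h_i-1)(\rho_{i+1}+h_i)+Q_ih_i-(h_{i+1}-1)h_i+Q_{i+1}(\rho_i+h_i).
\end{equation}
Divide by $h_i$ and sum over a period. The terms containing $\rho$ cancel,
because $Q_{i+1}/h_i=(h_{i-1}-1)/h_{i-1}$. What remains is
$2\sum_i(Q_i-h_i+1)$, which is the expression in (\ref{lyap}). The ratios
$h_{i+1}/h_i$ have product $1$. Their sum is therefore at least $P$, with
equality only if all $h_i$ are equal. If $\Phi$ is constant, it follows that
$h_i=h$ depends neither on $i$ nor on $\tau$. Then (\ref{hprime}) reads
$0=(h-1)(\rho_i-\rho_{i+1})$, and $h>1$.
\end{proof}

The function $\Phi$ has a classical meaning, which will not be used. Napier
cycles are related to plane convex polygons (see \cite{BG92}), and in that
language $e^{-\Phi}$ is the product of the relative areas of the triangles
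formed by three consecutive vertices, a quantity studied in \cite{RS63}.

\begin{definition}\label{d:orbit}
A finite sequence $\sigma_0,\ldots,\sigma_K$ in $\R^N$, $K\ge m$, is an
\emph{$(\eps,\delta)$-orbit} if $\sigma_{n-m},\ldots,\sigma_{n-1}$ are linearly
independent for $m\le n\le K$, there is a regular cycle $\sigma^*$ with
$\|\sigma_j-\sigma_j^*\|\le\delta$ for $0\le j\le m$, and
\begin{equation}\label{orbit}
\|\sigma_{n+1}-F_n\|\le\delta\eps,\qquad\dist(\sigma_n,S_n)\le\delta\eps
\qquad(m\le n<K).
\end{equation}
Its \emph{states} are the tuples $(\sigma_{n-m},\ldots,\sigma_n)$,
$m\le n\le K$.
\end{definition}

The next proposition is proved by the classical method of averaging. Its
constants do not depend on the length of the orbit.

\begin{proposition}\label{p:trap}
There are a number $\delta>0$ and a compact set $\cD\subset(\R^N)^{m+1}$ with
the following properties:
\begin{enumerate}
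\item[a)] if $(\sigma_{n-m},\ldots,\sigma_n)\in\cD$, then the first $m$ of
these vectors are linearly independent, so are the last $m$, and $\mu_n\ge1/2$;
\item[b)] if $0<\eps\le\delta$, then all states of all $(\eps,\delta)$-orbits
belong to $\cD$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $C=P\log h^*+1$. By Proposition~\ref{p:cycle} b), the set $\cN$ of cycles
with $\Phi\le C$ is compact. Let $\cO$ be a compact shift invariant
neighborhood of $\cN$ in the space of $P$-periodic sequences, so small that in
$\cO$ any $m$ consecutive terms are independent and $h_i,\mu_i\ge1/2$. Let
$\cD$ consist of all tuples of $m+1$ consecutive terms of elements of $\cO$.
Then a) holds.

Suppose that b) is false for every $\delta$. Then there is a sequence of
$(\eps,\delta)$-orbits, with $0<\eps\le\delta\to0$, each of which has a state
outside $\cD$. The symbols $o$ and $O$ below refer to this sequence and are
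uniform in $n$.

By (\ref{orbit}) and Proposition~\ref{p:cycle} a), the terms $\sigma_j$ with
$j\le\min\{K,m+P\}$ are within $o(1)$ of those of a regular cycle. Hence we may
assume that the states with $n\le m+P$ lie in $\cD$, and that $K>m+P$. For
$m\le n\le K-P+1$ let $\Sigma_n$ be the $P$-periodic sequence whose terms with
indices $n,\ldots,n+P-1$ are $\sigma_n,\ldots,\sigma_{n+P-1}$. Then
$\Sigma_m\in\cO$ and $\Phi(\Sigma_m)=C-1+o(1)$, while some $\Sigma_n$ lies
outside $\cO$. Let $\bar n>m$ be the first index for which
$\Sigma_{\bar n}\notin\cO$ or $\Phi(\Sigma_{\bar n})>C$.

Let $m\le n<\bar n$. All states up to the index $n+P-1$ lie in $\cD$. By the
first inequality in (\ref{orbit}), $\sigma_j=\ell_{j-1}+O(\eps)$ for
$n<j\le n+P-1$. Thus $\ip{\sigma_i}{\sigma_j}=1+O(\eps)$ if $i\ge n$ and
$2\le j-i\le m+1$. By the second inequality,
$\sigma_n,\ldots,\sigma_{n+P-1}$ lie within $o(\eps)$ of $S_{n+m}$, and hence
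within $o(\eps)$ of the span of any $m$ consecutive ones among them. In
particular every accumulation point of these $\Sigma_n$ belongs to $\cN$, so
that
\begin{equation}\label{near}
\dist(\Sigma_n,\cN)=o(1),\qquad m\le n<\bar n .
\end{equation}

We now compute $\sigma_{n+P}-\sigma_n$. In this computation $h_i$ and $Q_i$
refer to the periodic sequence $\Sigma_n$. By (\ref{near}) and
Proposition~\ref{p:cycle} a), the vectors $\ell_{n+m}$, $\ell_{n+m+1}$,
$\ell_{n+m+2}$, $\ell_{n+m+3}$ differ by $o(1)$ from $\sigma_{n+m+1}$,
$\sigma_{n+m+2}$, $\sigma_n$, $\sigma_{n+1}$, respectively. Therefore
(\ref{orbit}) gives
\begin{equation}\label{last}
\sigma_{n+P}=\ell_{n+m+2}+\eps(h_n-1)(\sigma_{n+1}-\sigma_n)+o(\eps).
\end{equation}
Since $\ip{\ell_j}{\sigma_n}=1$ for $n<j\le n+m$, it also gives
\begin{eqnarray*}
&&\ip{\sigma_n}{\sigma_j}=1+o(\eps),\qquad n+2\le j\le n+m,\\
&&\ip{\sigma_n}{\sigma_{n+m+1}}=1-\eps(h_{n-2}-1)h_{n-1}+o(\eps).
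\end{eqnarray*}
The product $\ip{\sigma_n-\sigma_{n+m+2}}{\sigma_j}$ is $o(1)$ for
$n+2\le j\le n+m$, and it is $h_{n-2}+o(1)$ for $j=n+m+1$. Consequently the
vector
\[
\ell_{n+m+2}-\sigma_n-\eps Q_n(\sigma_n-\sigma_{n+m+2})
\]
has inner product $o(\eps)$ with each of $\sigma_{n+2},\ldots,\sigma_{n+m+1}$.
As it lies within $o(\eps)$ of their span, it is itself $o(\eps)$. Together with
(\ref{last}) this yields
\begin{equation}\label{drift}
\sigma_{n+P}=\sigma_n+\eps Z_n(\Sigma_n)+o(\eps),\qquad m\le n<\bar n .
\end{equation}

Thus $\Sigma_{n+1}-\Sigma_n=O(\eps)$. By (\ref{near}) we have
$\Sigma_{\bar n}\in\cO$, so that $C<\Phi(\Sigma_{\bar n})\le C+O(\eps)$. Since
$\Phi$ has increased by $1+o(1)$ in steps of size $O(\eps)$, there is a
constant $\tau_0>0$ with $\eps(\bar n-m)/P\ge\tau_0$. Assign to $\Sigma_n$ the
time $\eps(n-\bar n)/P$ and interpolate linearly. The resulting curves are
uniformly bounded and uniformly Lipschitz on $[-\tau_0,0]$, so a subsequence
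converges uniformly to a curve $\sigma(\tau)$. By (\ref{near}) this curve lies
in $\cN$. By (\ref{drift}), $\Sigma_{n+P}=\Sigma_n+\eps Z(\Sigma_n)+o(\eps)$
for $m\le n\le\bar n-P$, and summing these relations shows that
$\sigma'=Z(\sigma)$. Along the curve $\Phi$ is nonincreasing, is at most $C$,
and equals $C$ at $\tau=0$. Hence it is constant. By
Proposition~\ref{p:lyap} the cycle $\sigma(0)$ is regular, and so
$\Phi(\sigma(0))=C-1$, a contradiction.
\end{proof}

\section{Convergence analysis near a stagnation vector}\label{s:local}
Suppose that $a$ is a unit vector, $0<\eps<1$, and
\begin{equation}\label{stag}
Ay=a,\qquad A^Ty=\eps a .
\end{equation}
Then $\ip y{Ay}=\eps\ip y{Ay}$, so that $\ip y{Ay}=0$. It follows that $s(y)=0$
and
\[
s'(y)=-a\,\big((A+A^T)y\big)^T=-(1+\eps)aa^T .
\]
We want to show that residuals can be captured near such a vector $y$. To allow
for perturbations of $A$, we assume instead of (\ref{stag}) only that
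\begin{equation}\label{close}
\|Au-a\|<\chi,\qquad\|s'(u)+(1+\eps)aa^T\|<\chi\qquad\mbox{for all }u\in B,
\end{equation}
where $B$ is a closed ball and $\chi\le1/2$. For fixed $a,\eps,\chi,B$ this is
an open condition on $A$.

\begin{definition}\label{d:describe}
Let $n\ge m$. Vectors $\sigma_{n-m},\ldots,\sigma_n$ orthogonal to $a$
\emph{describe step $n$} of the iteration (\ref{res}) if
\[
\Span\{\sigma_j-\sqrt\eps\,a\;:\;k\le j<n\}=\Span\{r_{j+1}-r_j\;:\;k\le j<n\}
\]
for $k=n-m,\ldots,n-1$, and $r_{n+1}-r_n=c_n(\sigma_n-\sqrt\eps\,a)$ with
$c_n\ne0$.
\end{definition}

We put $t_n=\ip a{s_n}$. In this section the implied constants depend only on
the set $\cD$ of Proposition~\ref{p:trap}.

\begin{proposition}\label{p:step}
Assume (\ref{close}), with $\eps$ and $\chi/\eps$ sufficiently small. Let step
$n$ be described by $(\sigma_{n-m},\ldots,\sigma_n)\in\cD$, and let $y_n\in B$.
Then
\begin{enumerate}
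\item[a)] $t_n=-\sqrt\eps\,\mu_nc_n(1+O(\chi))\ne0$, and
$\dist(\sigma_n,S_n)=O(\chi)$.
\end{enumerate}
If $B$ contains the closed ball of radius $2|t_n|$ about $y_n$, then also
\begin{enumerate}
\item[b)] $y_{n+1}-y_n=t_n(a+\sqrt\eps\,\ell_n+O(\eps))$, and in particular
$\|y_{n+1}-y_n\|\le2|t_n|$;
\item[c)] step $n+1$ is described by $\sigma_{n-m+1},\ldots,\sigma_{n+1}$,
where
\[
\sigma_{n+1}=F_n+O(\eps^2+\chi/\eps),\qquad
c_{n+1}=\sqrt\eps\,t_n\big(1+O(\eps+\chi/\eps)\big).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Since $s_n$ is a multiple of $Ay_n$, we have $s_n=t_n(a+e_n)$ with $e_n\perp a$
and $\|e_n\|\le2\chi$. By Definition~\ref{d:describe} and (\ref{ell}),
\begin{equation}\label{graph}
\cV_k=\{u-\sqrt\eps\,\ip{\ell_k}u\,a\;:\;u\in S_k\},\qquad k=n,\,n+1 .
\end{equation}
The vector $y_n-r_n=c_n(\sigma_n-\sqrt\eps\,a)-s_n$ belongs to $\cV_n$. Hence
\[
c_n\sigma_n-t_ne_n\in S_n,\qquad
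t_n\big(1+\sqrt\eps\,\ip{\ell_n}{e_n}\big)=-\sqrt\eps\,\mu_nc_n,
\]
which proves a).

Put $d=y_{n+1}-y_n$. Then $d-s_n=y_{n+1}-r_{n+1}\in\cV_{n+1}$. By (\ref{graph})
there is a $w\in S_{n+1}$ such that
\begin{equation}\label{d}
d=t_n(\zeta a+\sqrt\eps\,w+e_n),\qquad\zeta=1-\eps\ip{\ell_{n+1}}w .
\end{equation}
For $n-m<j<n$ the vector $\sigma_j-\sqrt\eps\,a$ lies in
$\cV_n\cap\cV_{n+1}$, so that it is orthogonal to $d$. For $j=n$, its inner
product with $d$ is $\|s_n\|^2/c_n=-\sqrt\eps\,\mu_nt_n(1+O(\chi))$, by
(\ref{key}) and a). On the other hand, $\ip{\ell_n-\ell_{n+1}}{\sigma_j}$
equals $0$ in the first case and $-\mu_n$ in the second. Therefore
\[
\ip{w-\zeta\ell_{n+1}}{\sigma_j}
=\ip{\ell_n-\ell_{n+1}}{\sigma_j}+O(\chi/\sqrt\eps),\qquad n-m<j\le n .
\]
These $\sigma_j$ form a basis of $S_{n+1}$, and a) implies that
$\dist(\ell_n,S_{n+1})=O(\chi)$. We conclude that
$w+\eps\ip{\ell_{n+1}}w\ell_{n+1}=\ell_n+O(\chi/\sqrt\eps)$, whence
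\begin{equation}\label{w}
w=\ell_n-\eps\ip{\ell_n}{\ell_{n+1}}\ell_{n+1}+O(\eps^2+\chi/\sqrt\eps),\qquad
\zeta=1-\eps\ip{\ell_n}{\ell_{n+1}}+O(\eps^2+\chi).
\end{equation}
Part b) follows from (\ref{d}) and (\ref{w}). In particular the segment from
$y_n$ to $y_{n+1}$ lies in $B$, and (\ref{close}) gives
\begin{eqnarray*}
r_{n+2}-r_{n+1}&=&d+s(y_{n+1})-s(y_n)=d-(1+\eps)\ip ad\,a+O(\chi|t_n|)\\
&=&t_n\big(\sqrt\eps\,w-\eps\zeta a+O(\chi)\big).
\end{eqnarray*}
This equals $c_{n+1}(\sigma_{n+1}-\sqrt\eps\,a)$ with $\sigma_{n+1}\perp a$,
where
\[
c_{n+1}=\sqrt\eps\,t_n\big(\zeta+O(\chi/\eps)\big),\qquad
\sigma_{n+1}=\frac{w+O(\chi/\sqrt\eps)}{\zeta+O(\chi/\eps)} .
\]
Substituting (\ref{w}) we obtain c).
\end{proof}

\begin{proposition}\label{p:capture}
There is a $\delta_0\in(0,\delta]$, with $\delta$ from
Proposition~\ref{p:trap}, for which the following is true. Assume
(\ref{close}), with $\eps\le\delta_0$ and $\chi\le\delta_0\eps^2$. Let step
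$n_0$ be described by vectors that differ by less than $\delta_0$ from $m+1$
consecutive terms of a regular cycle, and let $B$ contain the closed ball of
radius $4|t_{n_0}|$ about $y_{n_0}$. Then for all $n\ge n_0$
\[
y_n\in B,\qquad\dim\cV_n=m,\qquad t_n\ne0,\qquad-1/2\le t_{n+1}/t_n<0,
\]
and the residuals $r_n$ converge R-linearly to a point of $B$.
\end{proposition}
\begin{proof}
We show by induction on $n\ge n_0$ that there is an $(\eps,\delta)$-orbit
$\sigma_{n_0-m},\ldots,\sigma_n$ whose last state describes step $n$, and that
$B$ contains the closed ball of radius $4|t_n|$ about $y_n$. For $n=n_0$ this is
assumed. If it holds for $n$, then the last state lies in $\cD$ by
Proposition~\ref{p:trap}. For small $\delta_0$, parts a) and c) of
Proposition~\ref{p:step} show that appending $\sigma_{n+1}$ gives an
$(\eps,\delta)$-orbit again. Its last state therefore lies in $\cD$. By part b)
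we have $y_{n+1}\in B$, and part a) at step $n+1$ gives
\[
t_{n+1}=-\eps\mu_{n+1}t_n(1+O(\eps)).
\]
Since $\mu_{n+1}$ is positive and bounded on $\cD$, we get
$-1/2\le t_{n+1}/t_n<0$ for small $\delta_0$. Thus
$\|y_{n+1}-y_n\|+4|t_{n+1}|\le4|t_n|$, which completes the induction. The
equality $\dim\cV_n=m$ follows from (\ref{graph}). The convergence follows
because $\|y_{n+1}-y_n\|$ and $\|r_{n+1}-y_n\|$ are at most $2|t_n|$.
\end{proof}

\section{Problems that lead to a wrong solution}\label{s:wrong}
The stored residuals cannot be chosen freely, since they are all generated from
$r_0$. It remains to show that the situation of Proposition~\ref{p:capture} can
actually be reached. We first choose the residuals and then define the matrix,
keeping one column free for the spectrum. This is the approach introduced for
GMRES by Greenbaum, Pt\'ak and Strako\v s \cite{GPS96}; see also \cite{VL09}.

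Fix a regular cycle $\sigma^*$. Let $V$ be its span, let $e$ be a unit vector
orthogonal to $V$, and put $W_k=\Span\{\sigma_k^*,\ldots,\sigma_m^*\}$, so that
$W_1=V$ and $W_{m+1}=\{0\}$.

\begin{proposition}\label{p:start}
There are vectors $z_0,\ldots,z_m$ with the following properties, where $\xi_j$
denotes the point of smallest norm in $\aff\{z_0,\ldots,z_j\}$:
\begin{enumerate}
\item[a)] $z_0\in e+V$, $\;z_1=\sigma_1^*-\sigma_m^*$, and
$z_j\in W_j\setminus W_{j+1}$ for $j=1,\ldots,m$;
\item[b)] $\ip{z_{j+1}}{\xi_j-z_{j+1}}=0$ for $j=0,\ldots,m-1$;
\item[c)] $\xi_1=z_1$, and $\ip e{\xi_j}\ne0$ for $j\ne1$;
\item[d)] the coefficient of $z_j$ in $\xi_j$ is nonzero for every $j$.
\end{enumerate}
\end{proposition}
\begin{proof}
We first leave out $z_0$, and denote by $\xi_j^0$ the point of smallest norm in
$\aff\{z_1,\ldots,z_j\}$. We choose unit vectors
$u_j\in W_j\setminus W_{j+1}$, $j=2,\ldots,m$, so that
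\begin{equation}\label{choice}
z_j=\ip{u_j}{\xi_{j-1}^0}\,u_j\ne0,\qquad\ip{\xi_j^0}{\sigma_m^*}\ne0 .
\end{equation}
The second condition holds for $j=1$, because $\sigma_1^*$ and $\sigma_m^*$ are
distinct and have the same norm. Suppose that it holds for $j-1$, and try
$u_j=\sigma_m^*/\|\sigma_m^*\|$. Then $z_j\ne0$ and $z_1,\ldots,z_j$ are
linearly independent, so that $\ip{\xi_j^0}{z_j}=\|\xi_j^0\|^2\ne0$. Thus
(\ref{choice}) holds. By continuity it still holds for a sufficiently close
unit vector $u_j\in W_j\setminus W_{j+1}$.

For $j\ge2$ we have $\|\xi_j^0\|\le\|z_2\|<\|z_1\|$, while $z_1$ is the only
multiple of $z_1$ in $\aff\{z_1,\ldots,z_j\}$. Hence there is a $v\in V$ with
$v\perp z_1$ and $\ip v{\xi_j^0}\ne0$ for $j=2,\ldots,m$. Now put
$z_0=z_1+e+\tau v$, which gives $\xi_1=z_1$, and redefine successively
$z_j=\ip{u_j}{\xi_{j-1}}u_j$, $j=2,\ldots,m$. Then b) holds. For $\tau=0$ and
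$j\ge1$ we have $\xi_j=\xi_j^0$. Therefore a) holds for small $\tau\ne0$, and
since $\xi_j\perp z_0-z_1$, also
$\ip e{\xi_j}=-\tau\ip v{\xi_j}\ne0$ for $j\ge2$. As $\ip e{\xi_0}=1$, this
proves c). Finally, $z_0,\ldots,z_m$ are linearly independent by a), so that
b) gives $\|\xi_j\|\le\|z_j\|<\|\xi_{j-1}\|$. This implies d).
\end{proof}

We now fix some further data, independent of $\eps$. Let $g\ne0$ be orthogonal
to $V$ and $e$. If $N=m+2$, put $f=e$. If $N\ge m+3$, put $f=(e+e')/\sqrt2$,
where $e'$ is a unit vector orthogonal to $V$, $e$, and $g$. Let
$\ell=\sigma^*_{m+2}$, so that $\ip\ell{\sigma_j^*}=1$ for $j=1,\ldots,m$, and
$\ell\perp z_1$. Since $\ip{\xi_m}{z_m}=\|\xi_m\|^2\ne0$, there is a $q\in V$
with
\[
\ip q{\xi_m}\ne0,\qquad\|q-\sigma^*_{m+1}\|<\delta_0 .
\]
Put $\mu=1-\ip\ell q$. By Proposition~\ref{p:trap} we have $\mu\ge1/2$.
Finally, let $\omega>0$. In what follows all limits are taken as
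$\eps\downarrow0$, and the implied constants may depend on these data.

Define $z_{m+1}=\omega\eps(\psi e-q)$, where $\psi$ is the solution of
\[
\ip{\psi e-q}{\xi_m}=\omega\eps(\psi^2+\|q\|^2)
\]
that tends to $\psi_0=\ip q{\xi_m}/\ip e{\xi_m}\ne0$. Then
Proposition~\ref{p:start} b) holds for $j=m$ as well. The intended residuals
are
\[
r_j=g+z_j,\qquad j=0,\ldots,m+1 .
\]
Define $y_0,\ldots,y_{m+1}$ and $\cV=\cV_{m+1}$ from these vectors as in
Section~\ref{s:method}. Because $g$ is orthogonal to all $z_j$, we have for
small $\eps$
\begin{equation}\label{run}
y_j=g+\xi_j,\qquad r_{j+1}\ne y_j,\qquad\ip{r_{j+1}}{r_{j+1}-y_j}=0
\qquad(j=0,\ldots,m).
\end{equation}
The space $\cV=\Span\{z_j-z_{m+1}:1\le j\le m\}$ tends to $V$. If $\Pi$ is the
orthogonal projection onto $\cV$, then $y_{m+1}-r_{m+1}=-\Pi z_{m+1}$, and so
\begin{equation}\label{ym}
y_{m+1}-r_{m+1}=\omega\eps(q+o(1)),\qquad y_{m+1}=g+\omega\eps(\psi_0e+o(1)).
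\end{equation}

Let $\tilde f$ be the normalized projection of $f$ onto the orthogonal
complement of $\cV+\R y_{m+1}$, so that $\tilde f\to f$. Put
$\theta=-\omega\mu\eps^{3/2}$. Since $\Pi r_1\to z_1\ne0$, $\ell\perp z_1$, and
$\theta/\sqrt\eps\to0$, we can choose $\tilde\ell\in\cV$ with
$\tilde\ell\to\ell$ and $\ip{\tilde\ell}{\Pi r_1}=-\theta/\sqrt\eps$. Define
\begin{equation}\label{ya}
y=y_{m+1}+\theta\tilde f,\qquad
\tilde a=\tilde f-\frac{\theta\,y_{m+1}}{\|y_{m+1}\|^2}-\sqrt\eps\,\tilde\ell,
\qquad a=\frac{\tilde a}{\|\tilde a\|} .
\end{equation}
The three terms of $\tilde a$ are mutually orthogonal, so that
$\|\tilde a\|=1+O(\eps)$. Using $y_1=r_1=y_{m+1}+\Pi r_1$ we find that
\begin{equation}\label{orth}
y\perp\cV,\qquad\ip ay=0,\qquad\ip a{y_1}=0 .
\end{equation}

\begin{proposition}\label{p:enter}
Let $A=A_\eps$ be a bounded family of matrices satisfying (\ref{stag}), with
$y$ and $a$ from (\ref{ya}), such that $Ay_j$ is a nonzero multiple of
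$r_{j+1}-y_j$ for $j=0,\ldots,m$. Then for every sufficiently small $\eps$ the
pair $(A,r_0)$ has a neighborhood in which the iteration (\ref{res}) has the
following properties:
\begin{enumerate}
\item[a)] for $n\le m+2$ we have $s_n\ne0$, and $r_{n-m_n},\ldots,r_n$ are
affinely independent;
\item[b)] the hypotheses of Proposition~\ref{p:capture} hold with $n_0=m+2$ and
with a ball $B$ of radius $o(\eps^2)$ about $y$.
\end{enumerate}
\end{proposition}
\begin{proof}
Consider first the pair $(A,r_0)$ itself. By (\ref{run}) the iteration produces
the intended residuals $r_1,\ldots,r_{m+1}$. Since $A$ and $y$ are bounded and
$\|Ay\|=1$, the second derivatives of $s$ are uniformly bounded within a fixed
distance of $y$. Hence (\ref{close}) holds on the ball of small radius $R$
about $y$, with $\chi=O(R)$. Moreover,
\begin{equation}\label{sm}
s_{m+1}=s(y-\theta\tilde f)=(1+\eps)\theta\ip a{\tilde f}a+O(\theta^2)
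=\theta(a+O(\eps)).
\end{equation}

For $u\in\cV$ we have $\ip au=-\sqrt\eps\,\ip{\tilde\ell}u/\|\tilde a\|$. The
linear map from $V$ to $\cV$ given by $z_j\mapsto z_j-z_{m+1}$ tends to the
identity, and it maps $W_k$ onto $\Span\{r_{j+1}-r_j:k\le j\le m\}$. For
$1\le j\le m$ the image of $\sigma_j^*$ has inner product $-\sqrt\eps(1+o(1))$
with $a$. It is therefore a nonzero multiple of $\sigma_j-\sqrt\eps\,a$, where
$\sigma_j\perp a$ and $\sigma_j\to\sigma_j^*$. Next, (\ref{ym}) and (\ref{sm})
give $r_{m+2}-r_{m+1}=\omega\eps(q+o(1))$ and
\[
\ip a{r_{m+2}-r_{m+1}}=-\omega\eps^{3/2}\big(\ip\ell q+\mu+o(1)\big)
=-\omega\eps^{3/2}(1+o(1)).
\]
Thus step $m+1$ is described by vectors $\sigma_1,\ldots,\sigma_{m+1}$ that
tend to $\sigma_1^*,\ldots,\sigma_m^*,q$. For small $\eps$ they form an element
of $\cD$, and $\ell_{m+1}\to\ell$.

Apply Proposition~\ref{p:step} with $n=m+1$, $R=4|\theta|$, and
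$\chi=O(\eps^{3/2})$. Since $t_{m+1}=\theta(1+O(\eps))$ and
$a=\tilde f-\sqrt\eps\,\tilde\ell+O(\eps)$, part b) gives
\[
y_{m+2}-y=\theta\big(\sqrt\eps\,(\ell_{m+1}-\tilde\ell)+O(\eps)\big)=o(\eps^2).
\]
By part c), step $m+2$ is described by $\sigma_2,\ldots,\sigma_{m+2}$, where
$\sigma_{m+2}\to\ell=\sigma^*_{m+2}$, and $c_{m+2}=O(\eps^2)$. For small $\eps$
these vectors differ by less than $\delta_0$ from
$\sigma_2^*,\ldots,\sigma^*_{m+2}$. Part a) at step $m+2$ now gives
$0\ne t_{m+2}=O(\eps^{5/2})$. Let $B$ be the closed ball about $y$ of radius
$\|y_{m+2}-y\|+5|t_{m+2}|=o(\eps^2)$. For small $\eps$, condition (\ref{close})
holds on $B$ with $\chi=\delta_0\eps^2$. This proves a) and b) for $(A,r_0)$.

Now keep $\eps$, $a$, and $B$ fixed, and perturb $(A,r_0)$. By a), the vectors
$y_n$ and $r_{n+1}$, $n\le m+2$, vary continuously. Hence a), condition
(\ref{close}), and the inclusion of the ball of radius $4|t_{m+2}|$ about
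$y_{m+2}$ in $B$ all persist. For $2\le j\le m+1$ the vector
$\sigma_j-\sqrt\eps\,a$ is a linear combination of the differences
$r_{i+1}-r_i$, $j\le i\le m+1$, with a nonzero coefficient for $i=j$. For
$j=m+2$ it is a multiple of $r_{m+3}-r_{m+2}$. Form the same combinations of the
perturbed differences, and rescale them so that their inner product with $a$ is
$-\sqrt\eps$. This gives vectors close to $\sigma_2,\ldots,\sigma_{m+2}$ that
describe step $m+2$ of the perturbed iteration. Hence b) persists as well.
\end{proof}

\begin{proposition}\label{p:matrix}
Families as in Proposition~\ref{p:enter} exist for small $\eps$. More
precisely:
\begin{enumerate}
\item[a)] if $N=m+2$, there is such a family for every $\omega$;
\item[b)] if $N\ge m+3$ and $p$ is a real monic polynomial of degree $N$ with
$p(0)\ne0$, then for sufficiently large $\omega$ there is such a family in
which a positive multiple of each $A_\eps$ has the characteristic polynomial
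$p$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\beta_1$ be $\omega$ or $-\omega$, and put
\[
\beta_j=\frac{\ip y{r_{j+1}-y_j}}{\eps\ip a{y_j}},\qquad0\le j\le m,\quad j\ne1 .
\]
The coefficient of $r_0$ in the affine combination $y_j$ is
$\alpha_j=\ip e{\xi_j}$, which is nonzero for $j\ne1$. Hence
$r_{j+1}-y_j\in-\alpha_j(z_0-z_1)+\cV$. By (\ref{ym})--(\ref{orth}) the
numerator of $\beta_j$ is $-\alpha_j\omega\eps(\psi_0+o(1))$, while
$\ip a{y_j}\to\alpha_j\ip fe\ne0$. Thus
\begin{equation}\label{beta}
\beta_j\to-\omega\psi_0/\ip fe\ne0,\qquad j\ne1 .
\end{equation}
The vectors $y_0,\ldots,y_m,y$ tend to $g+\xi_0,\ldots,g+\xi_m,g$, which are
linearly independent by Proposition~\ref{p:start} d). On their span we define
$A$ by
\[
Ay_j=(r_{j+1}-y_j)/\beta_j\quad(j=0,\ldots,m),\qquad Ay=a .
\]
The remaining requirement $A^Ty=\eps a$ means that
\begin{equation}\label{adj}
\ip y{Au}=\eps\ip au
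\end{equation}
for all $u$. This holds for $u=y_j$, $j\ne1$, by the choice of $\beta_j$. For
$u=y_1$ and $u=y$ both sides vanish by (\ref{orth}), since $r_2-r_1\in\cV$. If
$N=m+2$, these vectors form a basis. By (\ref{beta}) the matrix $A$ then has a
limit as $\eps\to0$, and a) is proved.

Let now $k=N-m-2\ge1$. Complete $y_0,\ldots,y_m,y$ to a basis of $\R^N$ by
$f_1=a$ and by an orthonormal basis $f_2,\ldots,f_k$ of the orthogonal
complement of $V+\Span\{e,e',g\}$. This basis tends to a basis, all $f_i$ are
orthogonal to $y$, and $f_1\to f$. Put
\[
Af_i=f_i+f_{i+1}+\eps\ip a{f_i}\,y/\|y\|^2,\qquad1\le i<k .
\]
Then (\ref{adj}) holds for the first $N-1$ basis vectors, and $Af_k$ is still
free. In the limit $\eps=0$ we have $r_{m+1}=y$, and by
Proposition~\ref{p:start} d) the matrix of $A$ in this basis is upper
Hessenberg with nonzero subdiagonal entries. For such a matrix, the affine map
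that takes the last column to the characteristic polynomial is a bijection onto
the monic polynomials of degree $N$, because the cofactors of the last column
of $\lambda I-A$ have degrees $0,1,\ldots,N-1$. This map remains bijective for
small $\eps$. For $\gamma\ge0$ we can therefore choose $Af_k$ so that the
characteristic polynomial of $A$ is
\[
p_\gamma(\lambda)=\gamma^Np(\lambda/\gamma),\qquad p_0(\lambda)=\lambda^N .
\]
The resulting matrix is continuous in $\gamma$, and it tends to a matrix $A_0$
as $(\eps,\gamma)\to(0,0)$.

Write $p_\gamma(\lambda)=\lambda\tilde p_\gamma(\lambda)+\gamma^Np(0)$, and put
$u=\tilde p_\gamma(A)r_0$. By the Cayley--Hamilton theorem,
$Au=-\gamma^Np(0)r_0$. The vector $u$ tends to $u_0=A_0^{N-1}r_0$, whose last
coordinate is nonzero because $r_0=y_0$ is the first basis vector. Hence, for
small $\eps$ and $\gamma$, we have $A^Ty=\eps a$ if and only if (\ref{adj})
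holds for this $u$, that is,
\begin{equation}\label{ivt}
\gamma^Np(0)\ip y{r_0}+\eps\ip au=0 .
\end{equation}
Here $\ip y{r_0}\to\|g\|^2$ and $\ip au\to\ip f{u_0}$. Suppose that
\begin{equation}\label{sign}
p(0)\ip f{u_0}<0 .
\end{equation}
Then for small $\eps$ the left side of (\ref{ivt}) has opposite signs at
$\gamma=0$ and at $\gamma=\eps^{1/(2N)}$. Any zero $\gamma$ between these points
gives a matrix $A_\eps$ as required, and $A_\eps/\gamma$ has the characteristic
polynomial $p$.

It remains to arrange (\ref{sign}). The limiting basis does not depend on
$\omega$, and $u_0$ does not depend on the last column of $A_0$. By
(\ref{beta}) the first $m+1$ columns are proportional to $1/\omega$. Thus
\[
\omega^{m+1}A_0^{m+1}r_0=\kappa g+v,\qquad v\in\Span\{y_0,\ldots,y_m\},
\]
with $\kappa$ and $v$ independent of $\omega$. The number
$\kappa\omega^{-m-1}$ is the product of the first $m+1$ subdiagonal entries, so
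that $\kappa$ is nonzero and changes sign with $\beta_1$. Apply $A_0^k$ and let
$\omega\to\infty$. The contribution of $v$ tends to zero, while
$A_0^kg=A_0^{k-1}f\in f+\Span\{f_2,\ldots,f_k\}$. Therefore
$\omega^{m+1}\ip f{u_0}\to\kappa$, and (\ref{sign}) holds for large $\omega$
with one of the two signs of $\beta_1$.
\end{proof}

We can now combine Propositions~\ref{p:capture}, \ref{p:enter}, and
\ref{p:matrix} into our main result.

\begin{theorem}\label{t:main}
Let $m\ge2$, $N\ge m+2$, and $0<\eta<1$. There is a nonempty open set $\cU$ of
real problems $(A,b,x_0)$ of dimension $N$, with $A$ nonsingular, on which the
optimized Anderson acceleration with history $m$, as defined in
Section~\ref{s:method}, behaves as follows.

\medskip
(i) At every step the least squares coefficients are unique, $\beta_n^*\ne0$,
and
\[
\|Ax_{n+1}+b\|<\|Ax_n+b\| .
\]
For $n\ge m+2$ the signs of the $\beta_n^*$ alternate.

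\medskip
(ii) The iterates $x_n$ converge R-linearly to a point $\hat x$ with
\[
\|A\hat x+b\|\ge\eta\,\|Ax_0+b\|>0 .
\]

\medskip
\noindent On an open subset of $\cU$ of full measure, GMRES satisfies
(\ref{gm}), and the same method with any history of at least $N$ gives
$x_{N+1}=x^*$. Moreover, if $N\ge m+3$ and $p$ is a real monic polynomial of
degree $N$ with $p(0)\ne0$, then $\cU$ can be chosen to contain a problem whose
matrix has the characteristic polynomial $p$.
\end{theorem}
\begin{proof}
Choose $g$ so long that $\|g\|>\eta\|g+z_0\|=\eta\|r_0\|$, and take a family
$A_\eps$ from Proposition~\ref{p:matrix}. The ball $B$ of
Proposition~\ref{p:enter} shrinks to $g$ as $\eps\to0$. Fix $\eps$ so small that
this proposition applies and $\|u\|>\eta\|r_0\|$ for all $u\in B$. Shrink the
neighborhood of $(A_\eps,r_0)$ so that this inequality and $r_0\ne0$ hold
throughout it. If $N\ge m+3$, multiply all its matrices by the constant from
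Proposition~\ref{p:matrix} b), which does not change the residuals. Let $\cU$ be
the set of problems with nonsingular $A$ for which $(A,Ax_0+b)$ lies in the
resulting open neighborhood. It is open and nonempty, and it has the property
stated for $p$.

By Propositions~\ref{p:enter} and \ref{p:capture}, the stored residuals are
affinely independent and $s_n\ne0$ at every step. By (\ref{close}), $\beta_n^*$
has the sign of $t_n$ for $n\ge m+2$. In view of (\ref{desc}) this proves (i).
The residuals converge R-linearly to a point of $B$, and
$x_n=A^{-1}(r_n-b)$, which proves (ii). The statement on GMRES and on long
histories follows from Proposition~\ref{p:full}.
\end{proof}

Theorem~\ref{t:main} exhibits a failure of a different kind from the one found
in \cite{PE13}. There the optimized iteration comes to a halt after finitely
many steps, and almost every perturbation of the data cures it. Here the
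iteration never halts, and no sufficiently small perturbation cures it. Nor can
the failure be excluded by looking at the eigenvalues.

\begin{corollary}\label{c:fp}
Let $m\ge2$, $N\ge m+3$, and $0<\varrho<1$. There is a nonempty open set of
problems on which the fixed point iteration $x_{n+1}=x_n+Ax_n+b$ converges to
$x^*$ with an asymptotic factor below $\varrho$, and GMRES does not stagnate,
while the optimized Anderson acceleration with history $m$ converges to a point
different from $x^*$.
\end{corollary}
\begin{proof}
Take $p(\lambda)=(\lambda+1)^N$ in Theorem~\ref{t:main}. Near the corresponding
problem the spectral radius of $I+A$ is less than $\varrho$. Remove the
algebraic set of Proposition~\ref{p:full}.
\end{proof}

\begin{corollary}\label{c:threshold}
Let $N\ge4$. The smallest $m\ge2$ for which the optimized Anderson acceleration
with history $m$ converges to $x^*$ for almost all real problems of dimension
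$N$ is either $N-1$ or $N$.
\end{corollary}
\begin{proof}
Theorem~\ref{t:main} excludes $2\le m\le N-2$, and $m=N$ suffices by
Proposition~\ref{p:full}.
\end{proof}

We do not know which of these two values is the right one. The matrices in
$\cU$ have an indefinite symmetric part, and this cannot be avoided: if $A+A^T$
is definite, then $\|s(u)\|/\|u\|$ is bounded away from zero, and (\ref{desc})
gives convergence to $x^*$ for every $m$. By (\ref{stag}) our matrices $A_\eps$
are nonsymmetric, with condition number at least $1/\eps$. Since
Proposition~\ref{p:trap} rests on a compactness argument, we have no numerical
value for $\eps$ or for the size of $\cU$. Finally, the mixing parameters in
Theorem~\ref{t:main} tend to zero with alternating signs. The theorem therefore
does not apply to the safeguarded methods of \cite{CV22,LS24}, which replace
small or negative parameters. It shows that without some such modification the
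method can fail robustly, already on linear problems.

\end{document}
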